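\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\tp}{\mathit{top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{Minimum Spread of Competing Products\\ on Minor-Closed Classes of Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Apt and Markakis proved that, in their threshold model with competing products, the minimum possible spread of a product over $n$ nodes is NP-hard to approximate with a ratio better than $\Omega(n)$. Assuming P $\neq$ NP, we determine the minor-closed classes of graphs on which this remains true. If the class omits some $K_{2,m}$, then the minimum spread can be computed exactly in polynomial time, for arbitrary rational weights and any number of products. On every other minor-closed class, and for every $\varepsilon\in(0,1)$, it is NP-hard to achieve the ratio $(n-n^{\varepsilon})/2$ with three products and $n-n^{\varepsilon}$ with four.

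For equitable networks, where each node weighs its neighbours equally, the problem is polynomial if the class omits a planar graph. Otherwise the ratio $n-n^{\varepsilon}$ is NP-hard with three products. Finally, on arbitrary graphs with a fixed number $q\ge3$ of products, the ratio $n-c\log n$ is achievable for every constant $c$, while $n-\omega(\log n)$ is not, unless the Exponential Time Hypothesis fails.
\end{abstract}

\section{Introduction}

\subsection{Background}

In a \emph{threshold model} of diffusion \cite{Gra78}, an agent adopts a product once the agents who already use it exert enough influence on her. For a single product the initial adopters and the thresholds determine the outcome, and the algorithmic work has concentrated on choosing these adopters, see e.g.\ \cite{KKT03,Che09}. The corresponding question for two products was considered in \cite{BFO10}.

Apt and Markakis \cite{AM11} introduced a threshold model in which every node has its own list of products. The outcome now depends on the order of the adoptions, so a producer may ask how many customers he is guaranteed to get. This is the problem MIN-ADOPTION. By \cite[Theorem 8]{AM11}, it is NP-hard to approximate with a ratio better than $\Omega(n)$, already for three products. The proof is a reduction from PARTITION. It relies on weights written in binary and produces a gap of about $n/3$. The journal version \cite{AM14} states the same bound, allows the thresholds to depend on the product, and solves the case of two products in polynomial time. Later work on the model has dealt mainly with the associated games \cite{SA12,AMS13}. These results leave open which graphs are responsible for the hardness.

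Graph structure has been exploited for related problems. Algorithms based on tree decompositions are known for selecting the initial adopters of one product \cite{BHLN11}, for balancing two opinions that an agent may hold simultaneously \cite{KSS21}, and for freezing automata networks of bounded degree \cite{GMRT20}. Bounded treewidth alone does not suffice here, since the graphs in the reduction of \cite{AM11} already have bounded treewidth.

\subsection{Contributions}

We classify MIN-ADOPTION on every minor-closed class $\cG$ of underlying graphs, and we locate the best approximation ratio on arbitrary graphs. For every fixed $\varepsilon\in(0,1)$ we prove the following.

\begin{itemize}
\item If $\cG$ omits some $K_{2,m}$, the problem is solvable exactly in polynomial time, with weights in binary and any number of products. This covers, for instance, the outerplanar networks. Otherwise it is NP-hard to achieve the ratio $(n-n^\varepsilon)/2$ with three products, and $n-n^\varepsilon$ with four.
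\item For equitable networks, the problem is solvable in polynomial time if $\cG$ omits some planar graph. Otherwise the ratio $n-n^\varepsilon$ is NP-hard with three products. So the bound of \cite{AM11} holds with the optimal leading constant $1$, on planar graphs, and without large numbers.
\item For a fixed number $q\geq3$ of products, the ratio $n-c\log n$ is achievable on all graphs for every constant $c$. Under the Exponential Time Hypothesis, $n-\omega(\log n)$ is not.
\end{itemize}

The paper has two parts. The first (Sections~\ref{sec:tw} and \ref{sec:k2m}) contains the exact algorithms. They use dynamic programming with an order of adoption on each bag, as in \cite{BHLN11}, and discard dominated partial solutions, as in the knapsack algorithm of Nemhauser and Ullmann \cite{NU69}. Our main technical result is that only polynomially many partial solutions survive when $K_{2,m}$ is excluded. It rests on a separation lemma for such graphs, which we prove directly, without the structure theorem of Ding \cite{Din17}.

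The second part (Sections~\ref{sec:hard} and \ref{sec:ratio}) contains the lower bounds, the two classifications and the result on the best ratio. Our first reduction rearranges that of \cite{AM11}. Both reductions borrow from it the idea of blocking a product at two places by two different rivals, and of amplifying a failure by many additional nodes.

\section{Preliminaries}\label{sec:prelim}

We recall the model of \cite{AM11,AM14}. A \textbf{\emph{network}} $(G,P,p,\theta)$ consists of a directed graph $G=(V,E)$ on $n$ nodes without loops or parallel edges, a finite set $P$ of products, a non-empty list $p(i)\subseteq P$ for each node $i$, and thresholds $\theta(i,t)\in(0,1]$ for $t\in p(i)$. The \textbf{\emph{neighbours}} of $i$ form the set $N(i)=\{j:(j,i)\in E\}$. Each edge $(j,i)$ has a weight $w_{ji}\ge0$, with $\sum_j w_{ji}\le1$, and we put $w_{ji}=0$ for non-edges. All numbers are rationals written in binary. The network is \textbf{\emph{equitable}} if $w_{ji}=1/|N(i)|$ for all edges $(j,i)$. Our algorithms allow the thresholds to depend on the product, whereas our lower bounds do not use this freedom.

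Node $i$ has \textbf{\emph{adopted}} $t$ if its list is $\{t\}$. It \textbf{\emph{can adopt}} $t$ if its list contains $t$ and another product, and either $N(i)=\emptyset$ or the edges from the neighbours that adopted $t$ have total weight at least $\theta(i,t)$. In one step, one or more nodes each adopt a product that they can adopt. A network obtained by a sequence of steps is \textbf{\emph{reachable}}, and it is \textbf{\emph{final}} if no further step is possible. We single out a product $\tp$ and call the other products its \textbf{\emph{rivals}}.

\medskip\noindent{\bf MIN-ADOPTION:} Compute $\OPT$, the least number of adopters of $\tp$ over all final networks reachable from the given one.\medskip

An algorithm achieves the ratio $\rho(n)$ if it runs in polynomial time and, for all sufficiently large $n$, returns a value between $\OPT$ and $\rho(n)\OPT$. Logarithms are to base $2$.

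The \textbf{\emph{underlying graph}} of a network is the simple undirected graph in which $i$ and $j$ are adjacent when $(i,j)$ or $(j,i)$ is in $E$. Planarity, minors and treewidth always refer to this graph. We use two classical results. For every planar graph $F$, the graphs with no $F$ minor have bounded treewidth \cite{RS86}. For fixed $k$, a nice tree decomposition of width at most $k$ of a graph of treewidth at most $k$ can be found in linear time \cite{Bod96,Klo94}.

It is convenient to replace sequences of steps by static objects.

\begin{definition}
A node $i$ is \textbf{independent} if $|p(i)|=1$ or $N(i)=\emptyset$. A \textbf{plan} on a set of nodes consists of a linear order $\prec$ on it and a label $\ell(i)\in p(i)\cup\{\bot\}$ for each of its nodes, where independent nodes are not labelled $\bot$. The \textbf{contribution} of $j$ to $i$ is
\[
g(j,i)=\begin{cases}
w_{ji}&\text{if $\ell(j)=\ell(i)$ is a rival and $j\prec i$,}\\
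-w_{ji}&\text{if $\ell(j)=\tp$ and $\ell(i)=\bot$,}\\
0&\text{otherwise.}
\end{cases}
\]
Node $i$ is \textbf{satisfied} if it is independent or both of the following hold:
\begin{itemize}
\item if $\ell(i)$ is a rival, then $\sum_j g(j,i)\ge\theta(i,\ell(i))$,
\item if $\ell(i)=\bot$ and $\tp\in p(i)$, then $\sum_j g(j,i)>-\theta(i,\tp)$.
\end{itemize}
A plan on $V$ is \textbf{valid} if all nodes are satisfied.
\end{definition}

A plan does not forbid a node labelled $\bot$ to adopt a rival. This is why each node is subject to at most one inequality, a feature that we shall rely on.

\begin{lemma}\label{lem:plan}
\mbox{}
\begin{enumerate}
\item For each final network there is a valid plan that labels every node with the product it adopted, or with $\bot$ if it adopted none.
\item Given a valid plan, let $p'$ be the network in which the nodes labelled with rivals have adopted their labels and all other lists are unchanged. Then $p'$ is reachable, and in every network reachable from $p'$ all adopters of $\tp$ are labelled $\tp$.
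\end{enumerate}
Hence $\OPT$ is the least number of nodes labelled $\tp$ in a valid plan.
\end{lemma}
\begin{proof}
$(i)$ Order the nodes by time of adoption, breaking ties arbitrarily and placing the non-adopters last. The first inequality holds because each adoption was allowed. As the network is final, all independent nodes adopted a product and the second inequality holds.

$(ii)$ The nodes labelled with rivals can adopt them in the order $\prec$, unless they did so initially. Suppose that afterwards some node not labelled $\tp$ adopts $\tp$, and let $i$ be an earliest such node. Then $\ell(i)=\bot$, so $i$ is not independent. All previous adopters of $\tp$ are labelled $\tp$. Therefore $\sum_jg(j,i)\le-\theta(i,\tp)$, contrary to validity. \qed
\end{proof}

\begin{example}\label{ex}
Let nodes $1,\ldots,h$ have no neighbours and the list $\{t,t'\}$. Let $p(a)=\{\tp,t\}$, $p(b)=\{\tp,t'\}$ and $w_{ia}=w_{ib}=2^{-i}$. The underlying graph is $K_{2,h}$. Consider the plans that place $a$ and $b$ last and label them $t$ and $t'$. The total contributions to $a$ and $b$ form $2^h$ different pairs, all with the same sum. So none of these pairs is at least as good as another for both nodes.
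\end{example}

\section{Networks of bounded treewidth}\label{sec:tw}

We first describe the algorithm. Fix a nice tree decomposition of width at most $k$. This is a rooted tree decomposition in which the root and the leaves have empty bags, and every non-leaf vertex introduces one node, forgets one node, or joins two children whose bags equal its own. For a vertex $z$ of the tree, let $X_z$ be its bag, $V_z$ the union of the bags in its subtree, and $U_z=V_z\setminus X_z$. All nodes adjacent to $U_z$ lie in $V_z$.

\begin{definition}
A \textbf{partial plan} at $z$ is a plan on $V_z$ in which all nodes of $U_z$ are satisfied. Its \textbf{record} consists of
\begin{itemize}
\item the \textbf{trace}, which is the restriction of the labels and the order to $X_z$,
\item the \textbf{cost}, which is the number of nodes of $U_z$ labelled $\tp$,
\item the \textbf{load} $\sum_{j\in U_z}g(j,x)$ of each $x\in X_z$.
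\end{itemize}
A record \textbf{dominates} another if it has the same trace, the same cost, and at least the same load at every node of $X_z$. The \textbf{table} of $z$ is the set of records at $z$ that are dominated by no other record at $z$.
\end{definition}

\begin{lemma}\label{lem:dp}
Fix $k$. Suppose that for every $z$, every trace and every $x\in X_z$, the load of $x$ takes at most $L$ values among the records with this trace in the table of $z$. Then MIN-ADOPTION can be solved in time polynomial in $L$ and the size of the input.
\end{lemma}
\begin{proof}
A leaf has only the empty record. The records at any other vertex arise from those at its children as follows.

\emph{Introducing $x$.} Extend the trace by a label and a position for $x$ in all possible ways. The load of $x$ is $0$, since $x$ is not adjacent to $U_z$.

\emph{Forgetting $x$.} The load of $x$ and the trace determine $\sum_jg(j,x)$. Discard the record if $x$ is not satisfied. Otherwise add $g(x,y)$ to the load of every other node $y$ of the bag, increase the cost by one if $\ell(x)=\tp$, and remove $x$.

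\emph{Joining.} Take two records with the same trace, one from each child, and add their costs and their loads. This is correct because the two sets of forgotten nodes are disjoint and non-adjacent, and two linear orders that agree on their common elements have a common extension.

If a record at a child is replaced by one that dominates it, each operation remains applicable and the new result dominates the old one. So the table of $z$ is obtained by applying the operations to the tables of the children and deleting the dominated records. A table has at most $(|P|+1)^{k+1}(k+1)!\,(n+1)L^{k+1}$ entries. The loads are signed sums of input weights, so they have polynomial length. By Lemma~\ref{lem:plan}, the least cost at the root is $\OPT$. \qed
\end{proof}

\begin{theorem}\label{thm:tw}
For every fixed $k$, MIN-ADOPTION can be solved in polynomial time on equitable networks of treewidth at most $k$, with any number of products.
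\end{theorem}
\begin{proof}
A non-zero load of $x$ is a multiple of $1/|N(x)|$ in $[-1,1]$, so Lemma~\ref{lem:dp} applies with $L=2n$. \qed
\end{proof}

\section{Networks without a $K_{2,m}$ minor}\label{sec:k2m}

With arbitrary weights the tables can be exponentially large, as in Example~\ref{ex}. We now show that excluding the graph of that example as a minor is enough to prevent this.

\begin{theorem}\label{thm:k2m}
For every fixed $m$, MIN-ADOPTION can be solved in polynomial time on networks with no $K_{2,m}$ minor, with arbitrary weights and any number of products.
\end{theorem}

The idea is to surround a node $x$ of a bag by a region whose interaction with the rest of a partial plan can be described by $O(\log n)$ bits. Inside the region one may then maximize the load of $x$ without affecting the other loads, so the description determines the load of $x$ in an undominated record.

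The boundary of the region will have $O(\log n)$ nodes. Writing down their labels and their order would take $O(\log n\log|P|)$ and $O(\log n\log\log n)$ bits, which is too many. The next two lemmas deal with these two difficulties. In the first one, $Y$ will be the set of nodes that carry one of three specified labels.

\begin{definition}
Let $x,y$ be distinct nodes of an undirected graph and let $Y$ be a set of nodes containing $x$. A \textbf{$Y$-fence} from $x$ to $y$ is a pair $(R,B)$ of sets of nodes such that $x\in R$, $y\notin R$, $B\subseteq Y\setminus\{x,y\}$, and every edge $uv$ with $u\in R$ and $v\notin R$ satisfies
\[
u\in B\cup\{x\}\qquad\text{and}\qquad\bigl(v\in B\cup\{y\}\ \text{ or }\ v\notin Y\bigr).
\]
\end{definition}

An \textbf{\emph{$(x,y)$-model of order $r$}} consists of disjoint connected sets $A\ni x$ and $A'\ni y$, and of $r$ further nodes, each adjacent to both sets. It is a rooted $K_{2,r}$ minor, as used in \cite{EMOT14}. We write $\mu(H,x,y)$ for the largest order of such a model in $H$. Put $d_0=1$ and $d_r=rd_{r-1}+r+2$.

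\begin{lemma}\label{lem:fence}
Let $H$ be a simple graph with $\nu+1$ nodes, and let $x\ne y$ satisfy $\mu(H,x,y)\le r$. There is a family $\cF$ of at most $\nu^{d_r}$ pairs $(R,B)$, each with $|B|\le d_r\log\nu$, that contains a $Y$-fence from $x$ to $y$ for every set $Y\ni x$.
\end{lemma}

When $Y$ contains all nodes, this says that $x$ can be separated from $y$ by deleting edges among $O(\log\nu)$ nodes. The logarithm is needed already for the outerplanar Farey graphs, whose role in the edge-connectivity of infinite graphs was identified by Kurkofka \cite{Kur20}.

\begin{proof}
We use induction on $\nu$, for all $r$ simultaneously. In a subgraph, $Y$ stands for its restriction to that subgraph. Let $H^-$ be $H$ without the edge $xy$, if there is one. By Menger's theorem one of the following cases applies.

\smallskip\noindent\emph{Case 1.} $x$ and $y$ lie in different components of $H^-$.

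The single pair $(R,\emptyset)$, where $R$ is the component of $x$, suffices. This case covers $\nu=1$.

\smallskip\noindent\emph{Case 2.} $x$ and $y$ are connected in $H^-$, and a third node $c$ separates them there.

Let $D_1$ and $D_2$ be the components of $x$ and $y$ in $H^--c$. Put $H_i=H[D_i\cup\{c\}]$ and $\nu_i=|D_i|\geq 1$, so that $\nu_1+\nu_2\le\nu$. Node $c$ is adjacent to both components. Adding $D_2$ to the set $A'$ of an $(x,c)$-model in $H_1$ gives an $(x,y)$-model in $H$. Hence $\mu(H_1,x,c)\le r$, and likewise $\mu(H_2,c,y)\le r$. Let $\cF_1$ and $\cF_2$ be the families given by induction for $(H_1,x,c)$ and $(H_2,c,y)$. We let $\cF$ consist of $\cF_1$ and of the additional pairs
\[
\begin{array}{lll}
(R,\;B\cup\{c\})&\text{ for }(R,B)\in\cF_1,&\quad\text{if }\nu_1\le\nu_2,\\[1mm]
(R\cup(V(H)\setminus V(H_2)),\;B\cup\{c\})&\text{ for }(R,B)\in\cF_2,&\quad\text{if }\nu_1>\nu_2.
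\end{array}
\]
Apart from $xy$, every edge with an end in $D_i$ belongs to $H_i$. So if $c\notin Y$, a $Y$-fence from $x$ to $c$ in $H_1$ is also a $Y$-fence from $x$ to $y$ in $H$. If $c\in Y$, then each of $\cF_1$ and $\cF_2$ contains a $Y$-fence for its own graph, and the additional pair obtained from the relevant one is a $Y$-fence in $H$.

We have $|\cF|\le\nu_1^{d_r}+\nu_2^{d_r}\le\nu^{d_r}$. The additional pairs come from the smaller side, so their second components have size at most $d_r\log(\nu/2)+1\le d_r\log\nu$.

\smallskip\noindent\emph{Case 3.} $H^-$ contains two internally disjoint paths from $x$ to $y$.

Both paths have inner nodes, so $r\ge2$ and $\nu\ge3$. Choose them with the least total length. Let $q_1,q_2$ be the nodes that follow $x$ on them, and let $Z$ be the set of all their nodes except $x$. The two paths without $x$ form a path from $q_1$ through $y$ to $q_2$ that spans $Z$. By minimality, $x$ is adjacent to no node of $Z\setminus\{q_1,q_2,y\}$.

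Delete the edges between $x$ and $Z$ from $H$, and call the result $H'$. Let $S$ be a smallest set, disjoint from $Z\cup\{x\}$, that separates $x$ from $Z$ in $H'$. It may be empty. By Menger's theorem, $H'$ has paths $Q_c$, $c\in S$, from $x$ to $Z$, whose interiors are pairwise disjoint and avoid $Z$, such that $Q_c$ meets $S$ exactly in $c$. Their second nodes yield an $(x,y)$-model, with $A=\{x\}$ and with $A'$ consisting of $Z$ and the remaining inner nodes. Thus $|S|\le r$.

Let $D$ be the component of $x$ in $H'-S$, and put $H_c=H[D\cup\{c\}]$ for $c\in S$. These graphs avoid $Z$. We claim that
\begin{equation}\label{eq:drop}
\mu(H_c,x,c)\le r-1.
\end{equation}
Take an $(x,c)$-model in $H_c$. The part of $Q_c$ after $c$ reaches $Z$ without meeting $S$, so it avoids $D$. By symmetry we may assume that it does not end in $q_2$. Add this part and the connected set $Z\setminus\{q_2\}$ to $A'$. The enlarged set is connected and contains $y$, and $q_2$ is adjacent both to it and to $x$. We obtain an $(x,y)$-model whose order is larger by one, which proves (\ref{eq:drop}).

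Let $\cF_c$ be the family given by induction for $(H_c,x,c)$ and $r-1$. We let $\cF$ consist of all pairs
\[
(R,B)=\Bigl(D\cap\bigcap_{c\in S}R_c,\ \ S'\cup\bigcup_{c\in S}B_c\Bigr),
\]
where $(R_c,B_c)\in\cF_c$ and $S'\subseteq S\cup\{q_1,q_2\}$. Since $\nu\ge2$,
\[
|\cF|\le2^{r+2}\nu^{rd_{r-1}}\le\nu^{d_r}\quad\text{and}\quad|B|\le r+2+rd_{r-1}\log\nu\le d_r\log\nu .
\]

Given $Y$, choose a $Y$-fence from each $\cF_c$ and take $S'=Y\cap(S\cup\{q_1,q_2\})$. Then $x\in R$, $y\notin R$ and $B\subseteq Y\setminus\{x,y\}$. Consider an edge $uv$ with $u\in R$ and $v\notin R$. If $v\in Z$, then $u=x$ and $v\in\{q_1,q_2,y\}$, and the required condition holds by the choice of $S'$. Otherwise $v\in D\cup S$, and for some $c\in S$ the edge lies in $H_c$ and leaves $R_c$. Then $u\in B_c\cup\{x\}$, and $v\in B_c\cup\{c\}$ or $v\notin Y$. As $c\in B$ or $c\notin Y$, the condition holds again. \qed
\end{proof}

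The second lemma is the standard closure under lowest common ancestors, see e.g.\ \cite{FLMS12}. We prove it in the form we need.

\begin{lemma}\label{lem:lca}
Let $H$ have treewidth at most $k$ and let $B\subseteq V(H)$. There is a graph $K$ with $B\subseteq V(K)\subseteq V(H)$ and at most $4(k+1)^2|B|$ edges, in which two distinct nodes are adjacent whenever $H$ has a path between them with no inner node in $K$.
\end{lemma}
\begin{proof}
In a rooted tree decomposition $T$ of width at most $k$, mark one bag containing each node of $B$. Closing the marked vertices under lowest common ancestors gives a set $M$ with $|M|\le2|B|$. For each $z\in M$ form a clique on the union of its bag and the bag of its nearest proper ancestor in $M$, if any. Let $K$ be the union of these cliques. Each has at most $2(k+1)^2$ edges.

Consider a path as in the statement, with ends $u,v$. If $u$ and $v$ share a bag of $M$, we are done. Otherwise both occur in bags of one component $C$ of $T-M$. This is clear if the path is a single edge. For a longer path, the bags that contain its inner nodes form a subtree that avoids $M$, and $u$ and $v$ each occur in one of them. Since $u$ and $v$ also occur in bags of $M$, each occurs at a vertex of $M$ adjacent to $C$. By the closure property at most one such vertex lies below $C$. At most one lies above $C$, and if both exist, it is the nearest proper ancestor in $M$ of the lower one. So $u$ and $v$ lie in a common clique. \qed
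\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:k2m}:}
Let $H$ be the underlying graph. Since $K_{2,m}$ is planar, $H$ has treewidth at most some $k$ that depends only on $m$. Put $d=d_m$. Fix a vertex $z$ of a nice tree decomposition, a trace, and a node $x\in X_z$. Let $\alpha$ be the label of $x$ in this trace. We assign one of polynomially many \emph{types} to each partial plan with this trace, and show that the type determines the load of $x$ whenever the record is in the table. The theorem then follows from Lemma~\ref{lem:dp}.

\smallskip\noindent\emph{Step 1: the types.}
For each $y\in X_z\setminus\{x\}$ we have $\mu(H[V_z],x,y)<m$. Fix a family $\cF_y$ as in Lemma~\ref{lem:fence}. Let $H^+$ arise from $H[V_z]$ by making $X_z$ a clique. Its treewidth is still at most $k$. For each $B\subseteq V_z$ fix a graph $K_B$ given by Lemma~\ref{lem:lca} for $H^+$ and $B$. These objects are used only in the analysis.

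Given a partial plan with the fixed trace, let $Y$ be the set of its nodes with a label in $\{\alpha,\tp,\bot\}$. Pick a $Y$-fence $(R_y,B_y)\in\cF_y$ for every $y$, and put
\[
R=V_z\cap\bigcap_yR_y,\qquad B=X_z\cup\bigcup_yB_y .
\]
Then $R\cap X_z=\{x\}$ and $|B|\le\beta:=k+1+kd\log n$. The type of the plan consists of
\begin{itemize}
\item the sets $R$ and $B$, and the labels on $B$,
\item the relative order of the two ends of each edge of $K_B$,
\item the number of nodes of $R\setminus\{x\}$ labelled $\tp$.
\end{itemize}
The labels on $X_z$ are fixed and $B\setminus X_z\subseteq Y$. So there are at most
\[
n^{kd}\cdot3^{\beta}\cdot2^{4(k+1)^2\beta}\cdot(n+1)
\]
types, which is polynomial in $n$ for fixed $m$.

Call an edge $uv$ \emph{crossing} if $u\in R$ and $v\notin R$. A crossing edge of $H[V_z]$ leaves some $R_y$, so it satisfies
\begin{equation}\label{eq:cross}
u\in B,\qquad\ell(u)\in\{\alpha,\tp,\bot\},\qquad\bigl(v\in B\ \text{ or }\ \ell(v)\notin\{\alpha,\tp,\bot\}\bigr).
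\end{equation}

\smallskip\noindent\emph{Step 2: combining two orders.}
Let $\sigma=(\ell,\prec)$ and $\sigma'=(\ell',\prec')$ be partial plans with the fixed trace and the same type. Form a directed graph $\Delta$ from $H^+$ as follows. Orient the edges inside $R$ according to $\prec'$, and those outside $R$ according to $\prec$. A crossing edge with both ends in $B$ belongs to $K_B$, so the two orders agree on it, and we orient it accordingly. Delete the other crossing edges.

We claim that $\Delta$ is acyclic. A directed walk without crossing edges is increasing in one of the two orders. So a directed cycle would use a crossing edge and contain at least two nodes of $K_B$. Cut it at all nodes of $K_B$. Each piece either is a single crossing edge or contains no crossing edge. Hence its first node precedes its last node in at least one of the orders. These two nodes are adjacent in $K_B$, so this holds in both orders. Going around the cycle we obtain a cycle in $\prec$, which is impossible.

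\smallskip\noindent\emph{Step 3: the exchange.}
Let $\tau$ be a plan on $V_z$ that uses $\ell'$ on $R$ and $\ell$ outside $R$, and whose order extends $\Delta$. It has the fixed trace, because $X_z\subseteq B$ is a clique of $H^+$. The contributions along edges inside $R$ are as in $\sigma'$, and those along edges outside $R$ are as in $\sigma$.

Along a crossing edge $uv$ of $H[V_z]$ the contributions, in both directions, are the same in all three plans. If $v\in B$, this is because the labels and the relative order of $u$ and $v$ are the same. If $v\notin B$, apply (\ref{eq:cross}) to $\sigma$ and $\sigma'$. In each of the three plans $v$ is labelled with a rival different from the label of $u$, so both contributions are $0$.

Thus every node of $R$ has in $\tau$ the label and the incoming contributions that it has in $\sigma'$, and every other node has those it has in $\sigma$. So $\tau$ is a partial plan. By the last component of the type, its cost equals that of $\sigma$. Its loads are those of $\sigma$, except that the load of $x$ is as in $\sigma'$. If the record of $\sigma$ is in the table, the load of $x$ in $\sigma'$ therefore cannot exceed its load in $\sigma$. If both records are in the table, the two loads are equal by symmetry. \qed

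\section{Hard classes of networks}\label{sec:hard}

We turn to lower bounds that match Theorems~\ref{thm:tw} and~\ref{thm:k2m}.

\begin{theorem}\label{thm:hard}
Fix $\varepsilon\in(0,1)$. In each of the following settings it is NP-hard to distinguish $\OPT=1$ from $\OPT>\rho(n)$, even when $G$ is acyclic and the thresholds do not depend on the product.
\begin{enumerate}
\item The underlying graph is a subgraph of $K_{2,n-2}$, $|P|=3$ and $\rho(n)=(n-n^\varepsilon)/2$.
\item The underlying graph is $K_{2,n-2}$, $|P|=4$ and $\rho(n)=n-n^\varepsilon$.
\item The network is planar and equitable, $|P|=3$ and $\rho(n)=n-n^\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ An instance of PARTITION consists of positive rationals $c_1,\ldots,c_h$ with sum $1$, and asks for a subset with sum $\frac12$. Let $P=\{\tp,t,t'\}$. Create nodes $1,\ldots,h$ with the list $\{t,t'\}$ and a node $s$ with the list $\{\tp\}$, all without neighbours. Add nodes $a$ and $b$ with lists $\{\tp,t\}$ and $\{\tp,t'\}$ and threshold $\frac14$, and put
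\[
w_{ia}=w_{ib}=c_i/2,\qquad w_{sa}=w_{sb}=1/2 .
\]
Finally add $M$ nodes with the list $\{\tp,t'\}$ whose only neighbour is $a$, and $M$ nodes with the list $\{\tp,t\}$ whose only neighbour is $b$. Their thresholds and incoming weights are $1$.

If a solution exists, let its members adopt $t$ and the other nodes among $1,\ldots,h$ adopt $t'$. Then let $a$ adopt $t$ and $b$ adopt $t'$. This network is final and only $s$ has adopted $\tp$.

Suppose there is no solution. Because of $s$, both $a$ and $b$ have adopted a product in every final network. They cannot both have adopted a rival, as this requires two disjoint subsets, each with sum at least $\frac12$. So one of them adopted $\tp$, and so did the $M$ nodes attached to it. For $M=(h+3)^{\lceil1/\varepsilon\rceil}$ we have $n=2M+h+3\le2M+n^\varepsilon$, and hence $\OPT>M\ge(n-n^\varepsilon)/2$.

$(ii)$ Replace the $2M$ attached nodes by $M$ nodes with the list $\{\tp,t''\}$, where $t''$ is a fourth product. Each has threshold $\frac12$ and edges of weight $\frac12$ from $a$ and $b$. In a final network they have adopted $\tp$ exactly when $a$ or $b$ has. So $\OPT=1$ if a solution exists, and $\OPT>M\ge n-n^\varepsilon$ otherwise.

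$(iii)$ Call a CNF formula \emph{monotone} if each clause has between one and three literals, all positive or all negative. De Berg and Khosravi \cite{BK12} proved that satisfiability is NP-complete for monotone formulas given with a crossing-free drawing of the following kind. The variables are disjoint segments of the horizontal axis, the positive clauses are horizontal segments above it, the negative clauses are horizontal segments below it, and vertical segments join each clause to its variables. We may assume that clauses of both signs occur.

Add a long horizontal segment $r^+$ above the drawing and another one, $r^-$, below it. From each positive clause draw a vertical segment upwards, at an abscissa not used before, until it first meets a clause or $r^+$. Call what it meets the \emph{parent} of the clause. Treat the negative clauses symmetrically. We obtain two trees, with roots $r^+$ and $r^-$, and no crossings.

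We build an equitable network with $P=\{\tp,t,t'\}$. Its \emph{formula part} has the following nodes.
\begin{itemize}
\item Each variable is a node with the list $\{t,t'\}$ and no neighbours.
\item Each clause is a node. It has three \emph{copies}, which are nodes with threshold $1$ whose only neighbour is the clause.
\item The neighbours of a clause with $v$ variables and $h$ children are these variables and the $3h$ copies of its children. Its threshold is $(3h+1)/(3h+v)$.
\item The neighbours of a root are the copies of its children. Its threshold is $1$.
\end{itemize}
The positive clauses, their copies and $r^+$ have the list $\{\tp,t\}$. Their negative counterparts have the list $\{\tp,t'\}$. The remaining nodes are as follows.
\[
\begin{array}{c|c|c|c}
\text{node}&\text{ neighbours }&\text{list}&\text{ threshold}\\\hline
s&\text{none}&\{\tp\}&1\\
a&r^+,s&\{\tp,t\}&1/2\\
b&r^-,s&\ \{\tp,t'\}\ &1/2\\
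a'&a&\{\tp,t'\}&1\\
b'&b&\{\tp,t\}&1\\
e_1&a',b'&P&1/2\\
e_j\ (2\le j\le M)\ &e_{j-1}&P&1
\end{array}
\]
The directed graph is acyclic. To see that it is planar, contract the horizontal segments and replace each segment from a clause to its parent by three paths of length two. Both roots lie on the outer face. There we draw the path $r^+,a,s,b,r^-$, next to it the path $a,a',e_1,b',b$, and then the path $e_1,\ldots,e_M$.

No node of the formula part can ever adopt $\tp$. In a final network the variables define a truth assignment, with $t$ read as true. A positive clause has adopted $t$ iff all its children have and one of its variables is true. Indeed, if a child is missing, at most $3(h-1)+3<3h+1$ neighbours have adopted $t$. Hence $r^+$ has adopted $t$ iff all positive clauses are true. In the same way, $r^-$ has adopted $t'$ iff all negative clauses are true.

If the formula is satisfiable, let the variables choose a satisfying assignment and carry out all possible adoptions in the formula part. Then let $a$ adopt $t$ and $b$ adopt $t'$. No further step is possible, so $\OPT=1$.

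If it is not satisfiable, then in each final network one of the roots adopted nothing, so $a$ or $b$ adopted $\tp$. The nodes $a',b',e_1,\ldots,e_M$ can never adopt a rival. So one of $a',b'$ and all of $e_1,\ldots,e_M$ adopted $\tp$, and $\OPT>M$.

The number $n_0=n-M$ of the other nodes is linear in the number of variables and clauses. Taking $M=n_0^{\lceil1/\varepsilon\rceil}$ gives $M\ge n-n^\varepsilon$. \qed
\end{proof}

The upper and lower bounds together cover all minor-closed classes.

\begin{theorem}\label{thm:main}
Fix a minor-closed class $\cG$ and $\varepsilon\in(0,1)$, and consider the networks whose underlying graph is in $\cG$.
\begin{enumerate}
\item If $K_{2,m}\notin\cG$ for some $m$, then MIN-ADOPTION is solvable in polynomial time. Otherwise it is NP-hard to approximate within $(n-n^\varepsilon)/2$ for three products, and within $n-n^\varepsilon$ for four.
\item If some planar graph is not in $\cG$, then MIN-ADOPTION on equitable networks is solvable in polynomial time. Otherwise it is NP-hard to approximate within $n-n^\varepsilon$ on equitable networks with three products.
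\end{enumerate}
\end{theorem}
\begin{proof}
A graph outside $\cG$ is not a minor of any member of $\cG$. So the algorithms are given by Theorem~\ref{thm:k2m}, and by Theorem~\ref{thm:tw} together with \cite{RS86}. In the remaining cases $\cG$ contains all subgraphs of all $K_{2,m}$, respectively all planar graphs, and Theorem~\ref{thm:hard} applies. \qed
\end{proof}

The problem ADOPTION 2 of \cite{AM11} asks whether a given node adopts $\tp$ in every final network. It is co-NP-complete in general \cite[Theorem 9]{AM11}, and it has the same two boundaries.

\begin{corollary}
ADOPTION 2 is solvable in polynomial time in the polynomial cases of Theorem~\ref{thm:main}. In the other cases it is co-NP-complete, with four products in (i) and three in (ii).
\end{corollary}
\begin{proof}
For the algorithms, count only the given node in the cost of a record and in the last component of a type. The proofs are unchanged, and by Lemma~\ref{lem:plan} the answer is positive iff the least cost is $1$. For hardness, ask about one of the $M$ attached nodes in part $(ii)$ of the proof of Theorem~\ref{thm:hard}, or about $e_1$ in part $(iii)$. \qed
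\end{proof}

\section{The best approximation ratio}\label{sec:ratio}

On arbitrary graphs, Theorem~\ref{thm:hard} leaves room only for ratios very close to $n$. We now determine how close. We use the Exponential Time Hypothesis (ETH) in the following equivalent form \cite{IPZ01}: for some $\delta>0$, satisfiability of 3-CNF formulas with $L$ variables and clauses in total cannot be decided in time $O(2^{\delta L})$.

\begin{theorem}\label{thm:ratio}
Consider MIN-ADOPTION with a fixed number $q\ge3$ of products.
\begin{enumerate}
\item For every constant $c>0$, the ratio $n-c\log n$ can be achieved.
\item Assume ETH. If $f(n)/\log n\to\infty$, then the ratio $n-f(n)$ cannot be achieved, even on equitable acyclic networks.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ If no node has adopted $\tp$ initially, then all independent nodes can be given rivals, and $\OPT=0$. So assume $\OPT\ge1$ and put $h=\lceil c\log n\rceil$. For a rival $t$, let $C_t$ be the set of adopters of $t$ after $t$ alone has been spread for as long as possible, as in the algorithm for the maximum spread in \cite{AM11}. By induction on the steps, $C_t$ contains the adopters of $t$ in every reachable network.

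If some $C_t$ has at least $h$ nodes, spread $t$ and continue arbitrarily to a final network. At most $n-h\le(n-c\log n)\OPT$ nodes adopt $\tp$.

Otherwise there are at most $2^{h(q-1)}=n^{O(1)}$ ways to choose a set $S_t\subseteq C_t$ for each rival $t$. For each choice, spread the rivals in turn, each $t$ for as long as possible inside $S_t$, and continue arbitrarily to a final network. Return the best value found. When the $S_t$ are the sets of adopters in an optimal final network, the first stage produces the network $p'$ that Lemma~\ref{lem:plan} associates with its plan. So the value returned is $\OPT$.

$(ii)$ Make a 3-CNF formula monotone by replacing each literal $\neg x$ by a new variable $\bar x$ and adding the clauses $x\vee\bar x$ and $\neg x\vee\neg\bar x$. Apply the construction of Theorem~\ref{thm:hard}$(iii)$, with $r^+$ as the parent of all positive clauses and $r^-$ as the parent of all negative ones. The drawing was needed only for planarity. So $n_0=O(L)$, and $\OPT=1$ if the formula is satisfiable, while $\OPT>M$ otherwise.

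Fix any $\gamma>0$. For large $n_0$ we can choose $M$ so that $n=\lceil2^{\gamma n_0}\rceil$, and then $f(n)\ge\gamma^{-1}\log n\ge n_0$. Hence $n-f(n)\le M$, and an algorithm with the ratio $n-f(n)$ decides satisfiability in time $n^{O(1)}=2^{O(\gamma L)}$. The constant in the exponent does not depend on $\gamma$, so this contradicts ETH. \qed
\end{proof}

\section{Conclusions and future work}

On a minor-closed class of graphs, the minimum spread of a product is either computable in polynomial time or NP-hard to approximate within a linear ratio. The obstructions are the graphs $K_{2,m}$ for arbitrary weights and the planar graphs for equitable networks. On arbitrary graphs with a fixed number $q\geq3$ of products, and assuming ETH, polynomial time improves on the ratio $n$ by an additive term of logarithmic order and no more.

The exponent in Theorem~\ref{thm:k2m} grows quickly with $m$, since $d_m=\Theta(m!)$. We do not know whether Lemma~\ref{lem:fence} holds with $d_m$ polynomial in $m$. It would also be interesting to classify the classes that are only closed under topological minors, which include the graphs of bounded degree.

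\begin{thebibliography}{99}

\bibitem{AM11}
K.~R. Apt and E.~Markakis.
Diffusion in social networks with competing products.
In {\em Proc. SAGT 2011}, pages 212--223, 2011. arXiv:1105.2434.

\bibitem{AM14}
K.~R. Apt and E.~Markakis.
Social networks with competing products.
{\em Fundamenta Informaticae}, 129(3):225--250, 2014.

\bibitem{AMS13}
K.~R. Apt, E.~Markakis, and S.~Simon.
Paradoxes in social networks with multiple products.
arXiv:1301.7592, 2013.

\bibitem{BHLN11}
O.~Ben-Zwi, D.~Hermelin, D.~Lokshtanov, and I.~Newman.
Treewidth governs the complexity of target set selection.
{\em Discrete Optimization}, 8(1):87--96, 2011.

\bibitem{BK12}
M.~de Berg and A.~Khosravi.
Optimal binary space partitions for segments in the plane.
{\em Int. J. Comput. Geom. Appl.}, 22(3):187--205, 2012.

\bibitem{Bod96}
H.~L. Bodlaender.
A linear-time algorithm for finding tree-decompositions of small treewidth.
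{\em SIAM J. Comput.}, 25(6):1305--1317, 1996.

\bibitem{BFO10}
A.~Borodin, Y.~Filmus, and J.~Oren.
Threshold models for competitive influence in social networks.
In {\em Proc. WINE 2010}, pages 539--550, 2010.

\bibitem{Che09}
N.~Chen.
On the approximability of influence in social networks.
{\em SIAM J. Discrete Math.}, 23(3):1400--1415, 2009.

\bibitem{Din17}
G.~Ding.
Graphs without large $K_{2,n}$-minors.
arXiv:1702.01355, 2017.

\bibitem{EMOT14}
M.~N. Ellingham, E.~A. Marshall, K.~Ozeki, and S.~Tsuchiya.
A characterization of $K_{2,4}$-minor-free graphs.
arXiv:1409.4632, 2014.

\bibitem{FLMS12}
F.~V. Fomin, D.~Lokshtanov, N.~Misra, and S.~Saurabh.
Planar $\mathcal F$-deletion: Approximation, kernelization and optimal FPT algorithms.
In {\em Proc. FOCS 2012}, pages 470--479, 2012.

\bibitem{GMRT20}
E.~Goles, P.~Montealegre, M.~R\'{\i}os-Wilson, and G.~Theyssier.
On the impact of treewidth in the computational complexity of freezing dynamics.
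arXiv:2005.11758, 2020.

\bibitem{Gra78}
M.~Granovetter.
Threshold models of collective behavior.
{\em American Journal of Sociology}, 83(6):1420--1443, 1978.

\bibitem{IPZ01}
R.~Impagliazzo, R.~Paturi, and F.~Zane.
Which problems have strongly exponential complexity?
{\em J. Comput. Syst. Sci.}, 63(4):512--530, 2001.

\bibitem{KKT03}
D.~Kempe, J.~M. Kleinberg, and {\'E}.~Tardos.
Maximizing the spread of influence through a social network.
In {\em Proc. KDD 2003}, pages 137--146, 2003.

\bibitem{Klo94}
T.~Kloks.
{\em Treewidth: Computations and Approximations}.
LNCS 842. Springer, 1994.

\bibitem{KSS21}
D.~Knop, \v{S}.~Schierreich, and O.~Such\'y.
Balancing the spread of two opinions in sparse social networks.
arXiv:2105.10184, 2021.

\bibitem{Kur20}
J.~Kurkofka.
Every infinitely edge-connected graph contains the Farey graph or $T_{\aleph_0}\ast t$ as a minor.
arXiv:2004.06710, 2020.

\bibitem{NU69}
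G.~L. Nemhauser and Z.~Ullmann.
Discrete dynamic programming and capital allocation.
{\em Management Science}, 15(9):494--505, 1969.

\bibitem{RS86}
N.~Robertson and P.~D. Seymour.
Graph minors. V. Excluding a planar graph.
{\em J. Combin. Theory Ser. B}, 41(1):92--114, 1986.

\bibitem{SA12}
S.~Simon and K.~R. Apt.
Social network games.
arXiv:1211.5938, 2012.

\end{thebibliography}
\end{document}
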